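# Approximation of Maximally Monotone Differential Operators: Polynomial Complexity for Equations, Exponential Complexity for Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximally monotone operators can be approximated by encoder–decoder architectures in the sense of local graph convergence. We determine the cost of graph approximation for the operators $-\operatorname{div}\mathbf a(x,\nabla u)$ that motivate this theory. The law $\mathbf a$ is only measurable in $x$, and it is a maximally monotone graph of $p$-growth in $\nabla u$, possibly degenerate or set-valued. For scalar $u$, we construct maximally monotone architectures of size polynomial in $1/\varepsilon$ with graph error $\varepsilon$ on the whole ball of radius $1/\varepsilon$. The solution operators can then be learned at an algebraic rate from any distribution of bounded inputs. For systems with two or more components in dimension at least two, every approximation method needs exponentially many bits, even for subdifferentials of convex energies.

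## 1 Introduction

Differential operators are unbounded and may be set-valued, so they fall outside the usual approximation theory of operator learning. Furuya, Korolev and Yaguchi [1] proposed to approximate their graphs instead. They proved that every maximally monotone operator is approximable in a local graph distance, even by architectures that are themselves maximally monotone. They also noted two limitations: the architecture depends on a compact set, and the error bound is not fully explicit.

A third difficulty is the cost. The proof in [1] treats the Yosida approximation as a general Lipschitz operator, and such operators need exponentially large models [2, 3]. A differential operator is local, which suggests that it should be cheaper. However, a measurable law can have arbitrary nonlinear structure at infinitely many scales. This leads to the question:

**Can maximally monotone differential operators be approximated in graph distance at polynomial cost?**

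We answer it for the class introduced by Chiadò Piat, Dal Maso and Defranceschi [4], on the torus and with $0\in\mathbf a(x,0)$. The answer is yes for equations and no for systems.

### 1.1 Related works

Exponential lower bounds for general Lipschitz or $C^k$ operators are proved in [2, 3, 5]. The survey [6] asks for practically relevant classes with algebraic sample complexity. The class studied here is compact under $G$-convergence [4], and we estimate its metric entropy in graph distance.

Linear uniformly elliptic operators with rough coefficients can be compressed and learned efficiently [7, 8, 9]. Local approximation spaces for such operators come from Caccioppoli's inequality [7, 10], and strongly monotone nonlinear problems are treated in [11]. The constants in these methods depend on the ratio between the Lipschitz and monotonicity constants of the law. In our class this ratio may be infinite.

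We use several earlier ideas. Testing with nonlinear functions of several solutions is used to bound the martingale dimension of diffusions [12, 13, 14]. Our test function combines Riesz products with the exponential weights method [15]. The reconstruction step uses Fitzpatrick's function [16] and the div–curl argument of Murat and Tartar [17]. The code behind the lower bound is modelled on the sum-check protocol [18]. That vector-valued microstructures realize far more than scalar ones was shown for quadratic energies in [19].

Qualitative universality of vector-valued 1-Lipschitz networks is studied in [20, 21]. Here we need a bound on their size.

### 1.2 Contribution

1. **Exponential complexity for systems.** In dimension $d\ge2$, systems with two components need $\exp(\varepsilon^{-c})$ bits (Theorem 1).
2. **Local dictionaries without ellipticity.** Any bounded, pointwise monotone family of scalar solutions is locally represented by polynomially many of its members (Proposition 1).
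3. **Polynomial complexity for equations.** Every scalar operator in the class has maximally monotone encoder–decoder approximations of polynomial size, uniformly on bounded sets (Theorem 2). This gives global graph convergence and algebraic learning rates (Corollaries 1 and 2).

### 1.3 Notation

Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ and $H=L^2(\mathbb T^d;\mathbb R^N)$, with norm $\|\cdot\|$. We fix $\max\{1,2d/(d+2)\}<p<\infty$, so that $W^{1,p}$ embeds compactly in $H$. Primes on exponents denote conjugates. We put $j(\xi)=|\xi|^{p-2}\xi$ and fix $\Lambda\ge 2^{p'}+1$.

The indicator of a statement is $[\,\cdot\,]$, and $J_\mu=(I+\mu A)^{-1}$. Unless stated otherwise, constants $c,C>0$ depend only on $d,N,p,\Lambda$. The size of a network is its number of neurons and nonzero weights.

## 2 Non-Approximability of Systems at Polynomial Cost

### 2.1 Maximally monotone differential operators

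**Definition 1 (The class $\mathcal A_N$).** A *law* is a family of maximally monotone operators $\mathbf a(x,\cdot)$ on $\mathbb R^{N\times d}$, with resolvents measurable in $x$, such that $0\in\mathbf a(x,0)$ and
$$|\xi|^p+|\sigma|^{p'}\le\Lambda(1+\sigma\cdot\xi)\qquad\text{for all }\sigma\in\mathbf a(x,\xi).\tag{1}$$
The class $\mathcal A_N$ consists of the operators $A$ given by a law through
$$\operatorname{gph}(A)=\{(u,-\operatorname{div}\sigma)\in H\times H:\ u\in W^{1,p},\ \sigma\in L^{p'},\ \sigma(x)\in\mathbf a(x,\nabla u(x))\text{ a.e.}\}.$$

These operators are maximally monotone. Indeed, $u\mapsto u-\operatorname{div}\mathbf a(x,\nabla u)$ is maximally monotone and coercive from $W^{1,p}$ to its dual, and hence onto; see [4, 22].

**Example 1.** Let $k(x)$ be measurable, and bounded above and away from zero. For suitable $\Lambda$, the following are laws.

- (a) The weighted $p$-Laplace law $k(x)j(\xi)$.
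- (b) The set-valued Bingham-type law $j(\xi)+k(x)\,\partial|\xi|$.
- (c) The law $(|\xi|-k(x))_+^{p-1}\xi/|\xi|$, which vanishes on a ball.
- (d) For $p=2$, any bounded, uniformly elliptic linear law, symmetric or not.

### 2.2 Graph distance

**Definition 2 (Graph distance and entropy).** Let $K_R$ be the closed ball of radius $R$ in $H\times H$. With $\sup\emptyset=0$, set
$$d_R(A,B)=\max\Big\{\sup_{w\in\operatorname{gph}(A)\cap K_R}\operatorname{dist}(w,\operatorname{gph}(B)),\ \sup_{w\in\operatorname{gph}(B)\cap K_R}\operatorname{dist}(w,\operatorname{gph}(A))\Big\}.$$
Let $\mathsf H_N(\varepsilon)$ be the binary logarithm of the least number of operators $B_i$ such that every $A\in\mathcal A_N$ satisfies $d_2(A,B_i)\le\varepsilon$ for some $i$.

The quantity $d_R$ is the bounded Hausdorff distance of [23]. It dominates the local graph distance of [1] on every compact subset of $K_R$. The entropy $\mathsf H_N(\varepsilon)$ is the number of bits needed to store an $\varepsilon$-accurate model, whatever the architecture.

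### 2.3 Lower bound

**Theorem 1.** *Let $d\ge2$ and $N\ge2$. For all small $\varepsilon$,*
$$\mathsf H_N(\varepsilon)\ge\exp(\varepsilon^{-c}).$$
*The bound already holds for the subdifferentials of the energies*
$$\int_{\mathbb T^d}\tfrac1p|\nabla u|^p+g(x,\nabla u)\,dx,$$
*where $g$ is continuous, $g(x,\cdot)$ is convex and positively 1-homogeneous, and $0\le g(x,\xi)\le|\xi|$.*

The proof stores an arbitrary table of $2^n$ bits in a hierarchical microstructure. Each bit affects the response to a suitable load by $n^{-C}$, although the finest scale is exponentially small. See Appendix A.1.

## 3 Approximation of Scalar Operators

In this section $N=1$.

### 3.1 Local dictionaries

For pairs $z=(u,\sigma)$ and $z'=(u',\sigma')$ in $W^{1,p}(\mathbb T^d)\times L^{p'}(\mathbb T^d;\mathbb R^d)$, write
$$e_z=|\nabla u|^p+|\sigma|^{p'},\qquad\gamma(z,z')=(\sigma-\sigma')\cdot(\nabla u-\nabla u').$$

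**Proposition 1.** *Let $s>1$ and $M\ge2$. Let $\mathcal U$ be a nonempty family of pairs such that*
$$\|e_z\|_{L^s}\le M,\qquad\|\operatorname{div}\sigma\|_{L^1}\le M,\qquad\gamma(z,z')\ge0\ \text{ a.e.}\qquad(z,z'\in\mathcal U).$$
*For every $\delta\in(0,1)$ there are integers $n,\,1/r\le(M/\delta)^{C(d,s)}$ and $z_1,\dots,z_n\in\mathcal U$ such that*
$$\sum_Q\min_{i\le n}\int_Q\gamma(z,z_i)\,dx\le\delta\qquad\text{for all }z\in\mathcal U,$$
*where $Q$ runs over the grid cubes of side $r$.*

This is the main step, and it is proved in Appendices A.2 and A.3. No ellipticity ratio enters the exponent. We can therefore regularize the law by an amount that depends on the accuracy and still keep polynomial bounds.

### 3.2 Encoder–decoder architectures

Let $E_m:H\to\mathbb R^{w_m}$, with $w_m=(2m+1)^d$, return the coefficients in the real orthonormal Fourier basis with frequencies in $[-m,m]^d$. Let $D_m=E_m^*$. We use the architecture of [1, Corollary 1]:
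$$B=\frac{I-D_m\circ\psi\circ E_m}{2\mu},\qquad\psi:\mathbb R^{w_m}\to\mathbb R^{w_m}\ \text{ 1-Lipschitz}.\tag{2}$$
It is monotone and continuous on $H$, hence maximally monotone. The target for $\psi$ is the 1-Lipschitz map $T=E_m(2J_\mu-I)D_m$, which satisfies $T(0)=0$.

**Proposition 2.** *Let $A\in\mathcal A_1$, $\mu\in(0,1]$ and $m,\rho,1/\eta\in\mathbb N$. There is a Boolean circuit of size at most $(2m\rho/(\mu\eta))^C$ that computes $T$ with error at most $\eta$ on $\eta\mathbb Z^{w_m}\cap[-\rho,\rho]^{w_m}$.*

The next proposition turns circuits into networks without increasing the Lipschitz constant.

**Proposition 3.** *Let $w,\rho\in\mathbb N$ and $\varepsilon\in(0,1)$. There is an integer $1/\eta\le(2w\rho/\varepsilon)^C$ with the following property. Let $T:\mathbb R^w\to\mathbb R^w$ be 1-Lipschitz with $T(0)=0$, and suppose that a circuit of size $S$ computes it with error at most $\eta$ on $\eta\mathbb Z^w\cap[-\rho-2,\rho+2]^w$. Then there is a 1-Lipschitz ReLU network $\psi$ of size at most $(2Sw\rho/\varepsilon)^C$ with $|\psi-T|\le\varepsilon$ on $[-\rho,\rho]^w$. The network depends on $T$ only through the circuit.*

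The proofs are in Appendices A.4 and A.5.

### 3.3 Approximation result

**Theorem 2.** *For every $\varepsilon\in(0,\frac12]$ there is a family $\mathcal B_\varepsilon$ of at most $\exp(\varepsilon^{-C})$ maximally monotone operators of the form (2), each with a ReLU network $\psi$ of size at most $\varepsilon^{-C}$, such that*
$$\sup_{A\in\mathcal A_1}\ \min_{B\in\mathcal B_\varepsilon}d_{1/\varepsilon}(A,B)\le\varepsilon.$$
*In particular, $\mathsf H_1(\varepsilon)\le\varepsilon^{-C}$.*

For this class, the theorem removes the dependence on a compact set.

**Corollary 1.** *Every $A\in\mathcal A_1$ is the Painlevé–Kuratowski graph limit of a single sequence of maximally monotone architectures $B_k$, $k\ge2$, of size at most $k^C$.*

It also bounds the amount of data needed when the law is unknown.

**Corollary 2.** *There is an estimator $\widehat J_n$ with the following property. For every $A\in\mathcal A_1$ and every probability measure $\pi$ on the unit ball of $H$, given $n$ independent samples $(f_l,J_1f_l)$ with $f_l\sim\pi$,*
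$$\mathbb E\int\|\widehat J_nf-J_1f\|\,d\pi(f)\le Cn^{-c}.$$

The proofs are in Appendices A.6 and A.7.

**Remark 1.** The reduction to $T$ in Appendix A.6 works for every $N$. Covering the 1-Lipschitz maps on a box of polynomial dimension then gives $\mathsf H_N(\varepsilon)\le\exp(\varepsilon^{-C})$. So Theorem 1 is sharp up to the value of $c$.

## 4 Conclusion

In the class $\mathcal A_N$ with $d\ge2$, graph approximation has polynomial cost exactly when $N=1$. The following limitations remain.

- (a) The exponents are not optimized, and the one in Theorem 2 is large.
- (b) The networks are 1-Lipschitz as functions, but their individual layers need not be.
- (c) Corollary 2 bounds the number of samples, not the training time.
- (d) We treat periodic boundary conditions and exclude the 1-Laplacian.

## A Proofs

Symbols introduced within a subsection are local to it.

### A.1 Proof of Theorem 1

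**Lemma 1.** *Let $n\ge4$. There is $\kappa\ge n^{-C}$ with the following property. For every table $\mathsf c:\{0,1\}^n\to\{0,1\}$ and every $z\in\{0,1\}^n$ there are smooth fields $u^{\mathsf c}_z:\mathbb T^2\to\mathbb R^2$ and $\sigma^{\mathsf c}_z:\mathbb T^2\to\mathbb R^{2\times2}$ such that, with $f^{\mathsf c}_z=-\operatorname{div}\sigma^{\mathsf c}_z$:*

- *(a) $\sigma_z^{\mathsf c}\cdot\nabla u_{z'}^{\mathsf c}\le0$ everywhere, with equality if $z=z'$;*
- *(b) $\langle f_z^{\mathsf c},u_z^{\mathsf c'}\rangle=\kappa\,[\mathsf c(z)\ne\mathsf c'(z)]$;*
- *(c) $u_z^{\mathsf c}$, $\nabla u_z^{\mathsf c}$, $\sigma_z^{\mathsf c}$ and $f_z^{\mathsf c}$ are bounded by $1$.*

*Proof.* **Step 1: A code on a tree.** Fix a prime $q\in[n,2n]$. The nodes of depth $k$, for $0\le k\le n-1$, are the words $\nu\in\mathbb F_q^k$.

Each node carries a function $v^\nu(z)\in\mathbb F_q$ of $z_{k+1},\dots,z_n$. Write $v^\nu_b$ for this function with $z_{k+1}$ set to $b$, and define
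$$v^\emptyset=\mathsf c,\qquad v^{\nu r}=v_0^\nu+rv_1^\nu,\qquad S^\nu(z)=(z_{k+1},v_0^\nu(z),v_1^\nu(z)).$$
For $\alpha=(b,e_0,e_1)\in\{0,1\}\times\mathbb F_q^2$, put $\operatorname{bit}\alpha=b$, $\operatorname{val}\alpha=e_b$ and $\alpha_r=e_0+re_1$. Let $\lambda_k=(1-1/q)^{-k}$, so that $\lambda_k<3$ for $k\le n-1$.

A node of depth $k$ has at most $M=2n+2q^2$ *labels* $h$. Each label has two functions $\varphi_h$ and $I_h$ of $z$. The labels are:

- the pairs $h=(i,b)$ with $k+2\le i\le n$ and $b\in\{0,1\}$, with $\varphi_h=[z_i=b]$ and $I_h=3[z_i\ne b]$;
- all triples $h=\alpha$, with $\varphi_h=[S^\nu(z)=\alpha]$ and $I_h=3[z_{k+1}\ne\operatorname{bit}\alpha]-\lambda_k[v^\nu(z)\ne\operatorname{val}\alpha]$.

Couple a label of $\nu$ to a label of its child $\nu r$ by
$$W((i,b),(i,b'))=3[b\ne b'],\qquad W((k+2,b),\alpha')=3[b\ne\operatorname{bit}\alpha'],$$
$$W(\alpha,\alpha')=-\lambda_{k+1}[\alpha_r\ne\operatorname{val}\alpha'],$$
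and $W=0$ otherwise. Let $h^-$ run over the labels of the parent, and $h^+$ over the labels of all children. Substitution gives $I_h=\sum_{h^-}W(h^-,h)\varphi_{h^-}$ at every node other than the root. Define
$$\Delta_h=I_h-q^{-1}\sum_{h^+}W(h,h^+)\varphi_{h^+}.$$
We claim that
$$\Delta_h(z)\varphi_h(z')\ge0,\quad\text{with equality if }z=z'.\tag{3}$$
For a pair, $\Delta_h=0$. For the triple $\alpha=S^\nu(z')$,
$$\Delta_\alpha(z)=3[z_{k+1}\ne z'_{k+1}]-\lambda_k[v^\nu(z)\ne v^\nu(z')]+\frac{\lambda_{k+1}}q\#\{r:S^\nu(z)_r\ne S^\nu(z')_r\},$$
where the last term is absent at a leaf. This vanishes if $z=z'$. It is clearly nonnegative unless $z_{k+1}=z'_{k+1}$ and $v^\nu(z)\ne v^\nu(z')$.

In that case $\nu$ is not a leaf, and $(v_0^\nu,v_1^\nu)$ takes different values at $z$ and $z'$. Distinct affine functions on $\mathbb F_q$ agree at no more than one point. So the last term is at least $(1-1/q)\lambda_{k+1}=\lambda_k$, which proves (3).

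**Step 2: Geometry.** Let $\ell_0=\ell_1=1$ and $\ell_{k+2}=(1-2/n)\ell_k/q$. A node of depth $k$ occupies a rectangle with local coordinates $(s,t)\in[0,\ell_k]\times[0,\ell_{k+1}]$. The root occupies the unit square, with $s=x_1$.

Call $[0,\ell_k/n]$ the *input interval* and $[\ell_k/n,2\ell_k/n]$ the *sink interval*. Divide the rest of the $s$-range into $q$ equal intervals. Their products with $[0,\ell_{k+1}]$ are the rectangles of the children. A child's $s$ is its parent's $t$, and its $t$ is a translate of its parent's $s$.

Divide the strip $0\le t\le\ell_{k+1}/n$ into $M$ equal *lanes* parallel to the $s$-axis. Assign one lane to each label, independently of $\mathsf c$. Each lane crosses all lanes of the parent, within its input interval, and all lanes of the children. There are no other overlaps, because siblings have disjoint rectangles and grandchildren lie in $t\ge2\ell_{k+1}/n$. In particular, lanes whose depths have the same parity have disjoint interiors.

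**Step 3: Fields.** Fix a smooth nonnegative bump of integral one supported in $(1/4,3/4)$. Rescale it to each interval, keeping the integral. This gives bumps $\zeta_{\rm in}$ and $\zeta_{\rm sink}$ for each node, and a bump $\zeta_h$ on the cross-section $[t_h,t_h']$ of each lane. For a lane $h$ of depth $k\ge1$, put
$$m_{h,z}(s)=q^{-k}\Big(\sum_{h^-}W(h^-,h)\varphi_{h^-}(z)\zeta_{h^-}(s)-q^{-1}\sum_{h^+}W(h,h^+)\varphi_{h^+}(z)\zeta_{h^+}(s)-\Delta_h(z)\zeta_{\rm sink}(s)\Big).$$
At the root, replace the first sum by $I_h(z)\zeta_{\rm in}(s)$. In both cases $\int m_{h,z}\,ds=0$.

Let $b_h$ be one fifth of the least length of the intervals carrying these bumps and $\zeta_h$. Let $\chi_h$ be a standard cutoff, compactly supported in the lane and equal to one at distance at least $b_h$ from its boundary. Set
$$U_{h,z}=\varphi_h(z)(t-t_h)\chi_h,\qquad V_{h,z}=\zeta_h(t)\int_0^sm_{h,z}.$$
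Both are compactly supported in the lane, and $\chi_h=1$ near the support of $V_{h,z'}$ for every $z'$. With $e_s,e_t$ the local unit vectors, define the two components by
$$u^1_z=U_{h,z},\quad\sigma_z^1=-\partial_tV_{h,z}\,e_s+\partial_sV_{h,z}\,e_t\qquad\text{on lanes of even depth},$$
$$u^2_z=V_{h,z},\quad\sigma_z^2=\partial_tU_{h,z}\,e_s-\partial_sU_{h,z}\,e_t\qquad\text{on lanes of odd depth},$$
and by zero elsewhere. Then $\operatorname{div}\sigma_z=0$.

A lane contributes $\varphi_h(z')\zeta_hm_{h,z}$ to $\sigma_z\cdot\nabla u_{z'}$ if its depth is even, and $\varphi_h(z)\zeta_hm_{h,z'}$ if its depth is odd. At the crossing of $h$, of depth $k$, with $h^+$, the two contributions are
$$\pm q^{-k-1}W(h,h^+)\,\zeta_h\zeta_{h^+}\,\varphi_{\rm odd}(z)\,\varphi_{\rm even}(z'),$$
where the subscripts denote the label of odd or even depth. They cancel. Only the sink terms and the input terms of the root remain. By (3), the sink terms are nonpositive and vanish for $z=z'$.

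**Step 4: Loads.** Multiply $\sigma_z$ by a smooth nondecreasing function $\vartheta(x_1)$ that equals $0$ for $x_1\le3/(4n)$ and $1$ for $x_1\ge1/n$. This removes the input terms and proves (a).

The load now has second component zero and first component $\vartheta'(s)\sum_h\zeta_h'(t)I_h(z)$, summed over the labels of the root. Since $\int\zeta_h'(t)(t-t_h)\,dt=-1$,
$$\langle f_z^{\mathsf c},u_z^{\mathsf c'}\rangle=-\sum_hI_h^{\mathsf c}(z)\varphi_h^{\mathsf c'}(z)=[\mathsf c(z)\ne\mathsf c'(z)].$$

Since $(1-2/n)^{n/2}\ge1/4$, all lengths used at depth $k$ lie between $n^{-C}q^{-k/2}$ and $n^Cq^{-k/2}$. Hence $|\nabla U_{h,z}|\le n^C$ and $|\nabla V_{h,z}|\le n^Cq^{-k}(q^{k/2})^2=n^C$. So all fields in (c) are bounded by $n^C$. Dividing $u$ and $\sigma$ by this common bound gives (b) and (c). ∎

*Proof of Theorem 1.* Extend the fields constantly in the remaining variables, and by zero in the remaining components. Put
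$$g_{\mathsf c}(x,\xi)=\max\{0,\ \max_z\sigma_z^{\mathsf c}(x)\cdot\xi\}.$$
The law $j+\partial g_{\mathsf c}$ satisfies (1). Let $\mathcal E_{\mathsf c}\ge0$ be its energy and $A_{\mathsf c}$ its operator.

Suppose that $\mathsf c(z)\ne\mathsf c'(z)$, and that $A_{\mathsf c}$ and $A_{\mathsf c'}$ are both within $\varepsilon\le\frac12$ of one operator in $d_2$. Since $\sigma_z^{\mathsf c}\in\partial g_{\mathsf c}(x,0)$, we have $(0,f_z^{\mathsf c})\in\operatorname{gph}(A_{\mathsf c})$. So some $(v,y)\in\operatorname{gph}(A_{\mathsf c'})$ lies within $4\varepsilon$ of this point.

By (a), $g_{\mathsf c'}(x,\nabla u_z^{\mathsf c'})=0$. Hence, for $0<t\le1$,
$$t^p\ge\mathcal E_{\mathsf c'}(tu_z^{\mathsf c'})\ge\langle y,tu_z^{\mathsf c'}-v\rangle\ge t\kappa-16\varepsilon.$$
Taking $t=(\kappa/2)^{1/(p-1)}$ gives $16\varepsilon\ge(\kappa/2)^{p'}$. Thus for $\varepsilon\le n^{-C}$ the $2^{2^n}$ tables need distinct approximants, and $\mathsf H_N(\varepsilon)\ge2^n$. Choose $n=\lfloor\varepsilon^{-1/C}\rfloor$. ∎

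### A.2 A test function

**Lemma 2.** *There are an integer $L\ge3$ and constants $\kappa,C>0$, depending only on $d$, with the following property. Let $k\ge1$, $n\ge2$, and let $Y\subset\mathbb R^n$ with $1\le|Y|\le L^{3dk}$. Then there are a smooth periodic $\Psi:\mathbb R^n\to\mathbb R$ and functions $\mathcal K_{ab}\ge0$ on $\mathbb R^n$ such that:*

- *(a) $\Psi(h+t\mathbf 1)=\Psi(h)$ for $t\in\mathbb R$, and $|\partial_a\Psi|\le Ce^{\kappa k}/n$;*
- *(b) $\mathcal K_{ab}\le e^{\kappa k}+n^2\partial_a\partial_b\Psi$ for $a\ne b$;*
- *(c) $\mathcal K_{ab}(h)\ge\frac12\mathcal K_{ab}(y)$ if $|h-y|_\infty\le L^{-k-1}$;*
- *(d) for $y\in Y$ and $S\subset\{1,\dots,n\}$,*
$$n^{-2}\sum_{a,b\in S,\ a\ne b}\mathcal K_{ab}(y)\ge(|S|/n)^3e^{2\kappa k}-3^k/n.$$

*Proof.* Put
$$q=6d\log L,\qquad\tau=\frac1{16\sqrt q},\qquad\kappa=\frac{\tau^2}{12}.$$
We choose $L$ in Step 3. The notation $\operatorname{poly}(q)$ stands for a bound $C_0q^{C_0}$ with $C_0$ absolute.

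**Step 1: Construction.** We build a tree of depth $k$. Each node carries positive functions of $h\in\mathbb R^n$: two scalars $\omega,X$ and two probability vectors $(P_w)_{w\le n}$ and $(\pi_y)_{y\in Y}$. At the root, $\omega=X=1$ and $P,\pi$ are uniform.

At a node of depth $l-1$, define
$$\theta_w^y=L^l(h_w-y_w),\qquad Z_y=\sum_wP_we^{\mathrm i\theta^y_w},\qquad R_y=|Z_y|^4,\qquad c_w^y+\mathrm is_w^y=e^{\mathrm i\theta_w^y}\overline{Z_y},$$
with $c_w^y,s_w^y$ real, and
$$\Phi=\frac1q\log\sum_y\pi_ye^{qR_y}\in[0,1],\qquad\pi'_y=\pi_ye^{q(R_y-\Phi)}.$$
Set
$$g_w^{y,1}=2c_w^y,\qquad g_w^{y,2}=\sqrt{12}\,s_w^y,\qquad g_w^{y,3}=4\sqrt q\Big(|Z_y|^2s_w^y-\sum_{y'}\pi'_{y'}|Z_{y'}|^2s_w^{y'}\Big).$$
Then $|\tau g_w^{y,i}|\le\frac12$.

The children are indexed by $(y,i,\pm)\in Y\times\{1,2,3\}\times\{+,-\}$. With $g=g^{y,i}$ and $\bar g=\sum_wP_wg_w$, the child carries $\pi'$ and
$$\omega'=\frac{\omega\pi'_y}6,\qquad X'=X(1\pm\tau\bar g),\qquad P'_w=P_w\frac{1\pm\tau g_w}{1\pm\tau\bar g}.$$
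The carried functions and $\Phi$ are smooth, $2\pi$-periodic in each variable, and invariant under $h\mapsto h+t\mathbf 1$.

Write $\sum_{(l)}$ for the sum over the nodes of depth $l$. By induction,
$$\sum_{(l)}\omega=1,\qquad\sum_{(l)}\omega XP_w=\frac1n,\qquad\max\{X,\,nXP_w\}\le(3/2)^l.\tag{4}$$
Define
$$\mathcal K^l_{ab}=n^2\sum_{(l)}\omega X^2P_aP_b,\qquad\Psi_l=\frac{\tau^2}{3L^{2l}}\sum_{(l-1)}\omega X^2\Phi.$$
Averaging over the signs gives
$$\mathcal K^l_{ab}=\mathcal K^{l-1}_{ab}+\frac{\tau^2n^2}3\sum_{(l-1)}\omega X^2P_aP_b\,G_{ab},\qquad G_{ab}=\sum_{y,i}\pi'_y\,g_a^{y,i}g_b^{y,i}.\tag{5}$$

We next compute the Hessian of $\Phi$ with $P$ and $\pi$ held fixed. For $a\ne b$, dropping the index $y$,
$$L^{-l}\partial_aR=-4P_a|Z|^2s_a,\qquad L^{-2l}\partial_a\partial_bR=P_aP_b(4c_ac_b+12s_as_b).$$
Also $\partial_a\partial_b\Phi=\mathbb E_{\pi'}\partial_a\partial_bR+q\operatorname{Cov}_{\pi'}(\partial_aR,\partial_bR)$. Therefore
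$$L^{-2l}\partial_a\partial_b\Phi=P_aP_bG_{ab}\qquad\text{when }P,\pi\text{ are held fixed}.\tag{6}$$

**Step 2: Derivative bounds.** Fix $a\ne b$, a node, and two constant-coefficient derivatives $D,D'$. Put $\alpha_w=P_a+[w=a]$ and $\beta_w=P_b+[w=b]$. Call a family $(F_w)$ *$K$-tame* if
$$|DF_w|\le K\alpha_w,\qquad|D'F_w|\le K\beta_w,\qquad|DD'F_w|\le K^2\alpha_w\beta_w.$$
For a function without an index $w$, require these bounds with $P_a,P_b$ in place of $\alpha_w,\beta_w$. Such a function is also tame as a constant family. The product and chain rules give three facts.

1. A function with bounded first and second derivatives, applied to boundedly many $K$-tame arguments, is $CK$-tame. The constant $C$ depends polynomially on the bounds.
2. If $(\log P_w)$ and $(F_w)$ are $K$-tame and $|F_w|\le1$, then $\sum_wP_wF_w$ is a $CK$-tame function. This uses
$$\sum_wP_w\alpha_w=2P_a,\qquad\sum_wP_w\beta_w=2P_b,\qquad\sum_wP_w\alpha_w\beta_w=3P_aP_b.$$
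3. If each $F^y$ is $K$-tame, then $\log\sum_ye^{F^y}$ is $2K$-tame. If also $|F^y|\le1$ and $\varpi$ is a probability vector with each $\log\varpi_y$ $K$-tame, then $\sum_y\varpi_yF^y$ is $CK$-tame.

None of these constants depends on $n$ or $|Y|$. Call $\log\omega$, $\log X$, $(\log P_w)$ and the $\log\pi_y$ the *data* of a node. Step 1 uses a bounded number of the three operations, and so:

$(*)$ If the data of a node and its phases $(\theta^y_w)$ are 1-tame, then $\Phi$ and the data of its children are $\operatorname{poly}(q)$-tame.

In $(*)$, tameness refers to the parent's $P$. Since $P'\ge P/3$, there is $\Gamma=\operatorname{poly}(q)$ such that a child's data are then $\Gamma$-tame relative to its own $P'$.

Assume $L\ge14\Gamma$. We claim that the data at depth $l$ are 1-tame for
$$D=(\Gamma L^l)^{-1}\partial_a,\qquad D'=(\Gamma L^l)^{-1}\partial_b.\tag{7}$$
This holds at the root, whose data are constant. Suppose it holds at depth $l-1$. Then those data and the phases are 1-tame for $L^{-l}\partial_a$ and $L^{-l}\partial_b$, and $(*)$ gives the claim at depth $l$.

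**Step 3: Proof of (a)–(c).** At a node of depth $l-1$, write $\omega X^2\Phi=F(h,h)$. Here $F(h,\tilde h)$ evaluates the phases at $h$ and the data at $\tilde h$. Apply $(*)$ with
$$D\in\{L^{-l}\partial_{h_a},\ (\Gamma L^{l-1})^{-1}\partial_{\tilde h_a}\},\qquad D'\in\{L^{-l}\partial_{h_b},\ (\Gamma L^{l-1})^{-1}\partial_{\tilde h_b}\}.$$
In all cases,
$$|DF|\le\operatorname{poly}(q)\,\omega X^2P_a,\qquad|DD'F|\le\operatorname{poly}(q)\,\omega X^2P_aP_b.$$
Each derivative in $\tilde h$ therefore gains a factor $\Gamma/L$, while the term with both derivatives in $h$ is given by (6). Comparing with (5),
$$\big|\mathcal K_{ab}^l-\mathcal K_{ab}^{l-1}-n^2\partial_a\partial_b\Psi_l\big|\le\frac{\operatorname{poly}(q)}L\,\mathcal K_{ab}^{l-1}.$$

Since $q=6d\log L$ and $\kappa=1/(3072q)$, we can fix $L$ so large that $L\ge14\Gamma$ and $\operatorname{poly}(q)/L\le\kappa$. Then
$$\mathcal K^l_{ab}\le e^\kappa\mathcal K^{l-1}_{ab}+n^2\partial_a\partial_b\Psi_l.$$
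As $\mathcal K^0_{ab}=1$, (b) holds with
$$\mathcal K=\mathcal K^k,\qquad\Psi=\sum_{l=1}^ke^{\kappa(k-l)}\Psi_l.$$
The bound on $DF$ and (4) give $|\partial_a\Psi_l|\le\operatorname{poly}(q)(9/(4L))^l/n$, which proves (a).

By (7), every leaf satisfies
$$\sum_w|\partial_w\log(\omega X^2P_aP_b)|\le7\Gamma L^k\le\tfrac12L^{k+1}.$$
This proves (c).

**Step 4: Proof of (d).** Evaluate everything at $h=y^*\in Y$, so that $R_{y^*}=1$ at every node. Let $\Phi_1,\dots,\Phi_k$ be the values of $\Phi$ at the ancestors of a leaf. At that leaf,
$$1\ge\pi_{y^*}=|Y|^{-1}\exp\Big(q\sum_l(1-\Phi_l)\Big).$$
Since $\log|Y|\le qk/2$, we obtain $\sum_l\Phi_l\ge k/2$ along every path.

At each node $\sum_y\pi'_yR_y\ge\Phi$, because the difference is $1/q$ times the relative entropy of $\pi'$ with respect to $\pi$. Moreover, $(\bar g^{y,1})^2=4R_y$ and $\frac12(\sqrt{1+t}+\sqrt{1-t})\le1-t^2/8$. Thus
$$\sum_{\rm children}\omega'\sqrt{X'}\le\omega\sqrt X\Big(1-\frac{\tau^2}6\sum_y\pi'_yR_y\Big)\le\omega\sqrt X\,e^{-2\kappa\Phi}.$$
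By induction, $\sum_{(k)}\omega\sqrt X\exp(2\kappa\sum_l\Phi_l)\le1$. Hence $\sum_{(k)}\omega\sqrt X\le e^{-\kappa k}$.

Put $X_S=X\sum_{w\in S}P_w\le X$. By (4) and Hölder's inequality,
$$\frac{|S|}n=\sum_{(k)}\omega X_S\le\Big(\sum_{(k)}\omega\sqrt{X}\Big)^{2/3}\Big(\sum_{(k)}\omega X_S^2\Big)^{1/3}.$$
Therefore
$$n^{-2}\sum_{a,b\in S}\mathcal K_{ab}=\sum_{(k)}\omega X_S^2\ge(|S|/n)^3e^{2\kappa k}.$$
By (4), the diagonal contributes at most $3^k/n$. ∎

### A.3 Proof of Proposition 1

Here constants depend only on $d$ and $s$. By Young's inequality, $\gamma(z,z')\le2(e_z+e_{z'})$. Let $\theta\in(0,\frac12)$, $k\in\mathbb N$ and $r=L^{-3k}$.

**Step 1: Greedy selection.** Call $Q$ *regular* for $z$ if $\int_Qe_z^s\le M^s|Q|/\theta$. The other cubes have total measure at most $\theta$. Given $z_1,\dots,z_{a-1}$, call $Q$ *new* for $z$ if it is regular for $z$ and
$$\int_Q\gamma(z,z_i)>\theta|Q|\qquad\text{for all }i<a.$$
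For as long as possible, choose $z_a\in\mathcal U$ whose new cubes have total measure at least $\theta$. The first choice is always possible.

Suppose that the process stops, and let $z\in\mathcal U$. Outside a union of cubes of measure at most $2\theta$, we have $\min_i\int_Q\gamma(z,z_i)\le\theta|Q|$. On that union we use $z_1$ and Hölder's inequality. This gives
$$\sum_Q\min_i\int_Q\gamma(z,z_i)\le\theta+4M(2\theta)^{1/s'},$$
which is at most $\delta$ for $\theta=(\delta/M)^C$.

It remains to show that the process cannot produce $n=3^k$ elements when $k=\lceil C_1\log(M/\theta)\rceil$ and $C_1$ is large. Suppose that it does.

**Step 2: Upper bound.** Put $h=(u_1,\dots,u_n)$ and $\gamma_{ab}=\gamma(z_a,z_b)$. Let $y^Q$ be the mean of $h$ on $Q$, and apply Lemma 2 to $Y=\{y^Q\}$.

The Hessian of $\Psi$ is symmetric, and its row sums vanish by (a). Expanding $\gamma_{ab}$ and using the chain rule gives
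$$\sum_{a\ne b}\partial_a\partial_b\Psi(h)\,\gamma_{ab}=-2\sum_{a,b}\partial_a\partial_b\Psi(h)\,\sigma_a\cdot\nabla u_b=-2\sum_a\sigma_a\cdot\nabla\big(\partial_a\Psi(h)\big).$$
This is where we use that the $u_a$ are scalar. Since $\gamma_{ab}\ge0$, properties (a) and (b) and an integration by parts yield
$$\mathcal I:=n^{-2}\sum_{a\ne b}\int\mathcal K_{ab}(h)\,\gamma_{ab}\le4Me^{\kappa k}+2\sum_a\int\partial_a\Psi(h)\operatorname{div}\sigma_a\le CMe^{\kappa k}.\tag{8}$$

**Step 3: Lower bound.** Let $E_Q=\{x\in Q:|h(x)-y^Q|_\infty>L^{-k-1}\}$. By the Poincaré and Markov inequalities,
$$\sum_Q|E_Q|\le CL^{k+1}nrM\le CML^{-k}.$$
Define $\theta_1$ by $4M\theta^{-1/s}\theta_1^{1/s'}=\theta/2$, and call $Q$ *good* if $|E_Q|\le\theta_1|Q|$. For large $C_1$, the other cubes have total measure at most $\theta/2$.

Let $S_Q$ be the set of indices $a$ such that $Q$ was new for $z_a$. Then
$$\sum_{Q\text{ good}}|Q|\,\frac{|S_Q|}n\ge\frac\theta2.$$
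Let $Q$ be good and let $a\ne b$ lie in $S_Q$. Then $\int_Q\gamma_{ab}>\theta|Q|$. Since $Q$ is regular for both $z_a$ and $z_b$, Hölder's inequality gives $\int_{E_Q}\gamma_{ab}\le\theta|Q|/2$. By (c), (d) and Jensen's inequality,
$$\mathcal I\ge\frac\theta4\sum_{Q\text{ good}}|Q|\Big(\Big(\frac{|S_Q|}n\Big)^3e^{2\kappa k}-1\Big)\ge\frac\theta4\Big(\frac{\theta^3}8e^{2\kappa k}-1\Big).$$
For large $C_1$ this contradicts (8). ∎

### A.4 Proof of Proposition 2

Here "polynomial" means at most $(2m\rho/(\mu\eta))^C$. The inputs $f\in D_m([-\rho,\rho]^{w_m})$ are polynomially bounded in $L^\infty$.

**Step 1: Regularization.** For $\lambda\in(0,1]$, define $\sigma=\mathbf a_\lambda(x,\xi)$ by
$$\sigma=\tau+\lambda j(\xi),\qquad\xi=\zeta+\lambda j^{-1}(\tau),\qquad\tau\in\mathbf a(x,\zeta).$$
The operator $\mathbf a(x,\cdot)^{-1}+\lambda j^{-1}$ is maximally monotone, strictly monotone and coercive. Hence $\mathbf a_\lambda$ is a monotone Carathéodory function. Since $\sigma\cdot\xi\ge\tau\cdot\zeta\ge0$, condition (1) gives, uniformly in $\lambda$,
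$$|\xi|^p+|\sigma|^{p'}+|\tau|^{p'}\le C(1+\sigma\cdot\xi).\tag{9}$$

By the Browder–Minty theorem, each input $f$ has a solution $z=(u,\sigma)$ of
$$u-\mu\operatorname{div}\sigma=f,\qquad\sigma=\mathbf a_\lambda(x,\nabla u).$$
Let $\mathcal U$ be the family of these solutions.

If $\sigma_0\in\mathbf a(x,\xi_0)$, monotonicity and Young's inequality give
$$(\sigma_0-\sigma)\cdot(\xi_0-\xi)\ge-\lambda(\sigma_0-\tau)\cdot j^{-1}(\tau)-\lambda j(\xi)\cdot(\xi_0-\xi)\ge-\lambda(|\sigma_0|^{p'}+|\xi_0|^p).$$
Subtracting the equations for $J_\mu f$ and $u$, and using (1), we get $\|J_\mu f-u\|^2\le\lambda\Lambda(1+\|f\|^2)$. Fix a polynomial $1/\lambda$ for which $\|J_\mu f-u\|\le\eta/8$.

**Step 2: A dictionary.** Testing with $(\pm u-\|f\|_\infty)_+$ gives $\|u\|_\infty\le\|f\|_\infty$. Hence $\|\operatorname{div}\sigma\|_\infty\le2\|f\|_\infty/\mu$.

We use Meyers' higher integrability estimate, which follows from Caccioppoli's inequality and Gehring's lemma [24, Chapter 6]: under (9), there is $s=s(d,p,\Lambda)>1$ such that
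$$\|e_z\|_{L^s}\le C(1+\|\operatorname{div}\sigma\|_\infty^{p'}).$$
So a polynomial $M$ bounds $\|f\|_\infty$, $\|u\|_\infty$, $\|\operatorname{div}\sigma\|_\infty$ and $\|e_z\|_{L^s}$ on $\mathcal U$.

For two members of $\mathcal U$, with $\xi=\nabla u$ and $\xi'=\nabla u'$,
$$\gamma(z,z')\ge\lambda(j\xi-j\xi')\cdot(\xi-\xi')+\lambda(j^{-1}\tau-j^{-1}\tau')\cdot(\tau-\tau').$$
The standard bound $(j\xi-j\xi')\cdot(\xi-\xi')\ge c(|\xi|+|\xi'|)^{p-2}|\xi-\xi'|^2$ implies, for $t\in(0,1)$,
$$|\xi-\xi'|^p\le t|\xi|^p+Ct^{-C}(j\xi-j\xi')\cdot(\xi-\xi').$$
Apply this also with exponent $p'$ to $(\tau,\tau')$ and to $(j\xi,j\xi')$. We obtain
$$|\xi-\xi'|^p+|\sigma-\sigma'|^{p'}\le Ct(1+e_z)+Ct^{-C}\lambda^{-1}\gamma(z,z').$$

Let $\delta=c_1\eta^2/M$ with $c_1$ small. Choose $t$ first, and then the tolerance in Proposition 1, both inverse polynomial. This gives polynomially many cubes $Q$ and pairs $z_i=(u_i,\sigma_i)\in\mathcal U$ such that every $z\in\mathcal U$ has indices $i(Q)$ with
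$$\Big\|\nabla u-\sum_Q1_Q\nabla u_{i(Q)}\Big\|_p\le\delta,\qquad\Big\|\sigma-\sum_Q1_Q\sigma_{i(Q)}\Big\|_{p'}\le\delta.\tag{10}$$

**Step 3: A convex program.** For a vector-valued trigonometric polynomial $\phi$ of degree at most $2K$, put $v=f+\mu\operatorname{div}\phi$ and
$$\mathcal G_f(\phi)=\mu\sum_Q\max_i\int_Q(\phi\cdot\nabla u_i+\sigma_i\cdot\nabla v-\sigma_i\cdot\nabla u_i)+\mu\delta\big(\|\phi\|_{p'}+\|\nabla v\|_p\big)+\langle v-f,v\rangle.$$
This is convex in $\phi$. Let $(u,\sigma)\in\mathcal U$ be the solution for $f$. Choosing the indices in (10), we find
$$\mathcal G_f(\phi)\ge\mu\int(\phi\cdot\nabla u+\sigma\cdot\nabla v-\sigma\cdot\nabla u)+\langle v-f,v\rangle-3M\delta=\|u-v\|^2-3M\delta.\tag{11}$$

We now construct a competitor with a small value. Let $\mathcal V$ be the de la Vallée Poussin operator of order $K\ge m$. It is a self-adjoint convolution, uniformly bounded on all Lebesgue spaces. It fixes $f$ and satisfies $\|(I-\mathcal V)w\|_p\le CK^{-1}\|\nabla w\|_p$. Take $\phi=\mathcal V\sigma$, so that $v=\mathcal Vu$. We claim that
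$$\Big|\int_Q(\sigma-\phi)\cdot\nabla u_i\Big|+\Big|\int_Q\sigma_i\cdot\nabla(u-v)\Big|\le CM^2K^{-c}.\tag{12}$$

Let $\chi$ be a standard cutoff equal to one on $Q$ and supported in its $t$-neighbourhood. By the $L^s$ bound on $e_{z_i}$, replacing $1_Q$ by $\chi$ costs at most $CM^2t^c$. Next,
$$\int\chi(\sigma-\phi)\cdot\nabla u_i=-\int\operatorname{div}\sigma\;(I-\mathcal V)(\chi u_i)-\int\sigma\cdot(I-\mathcal V)(u_i\nabla\chi),$$
$$\int\chi\,\sigma_i\cdot\nabla(u-v)=-\int(u-v)\operatorname{div}(\chi\sigma_i).$$
Both are bounded in absolute value by $CM^2t^{-2}/K$. Taking $t=K^{-1/4}$ proves (12).

By monotonicity, $\sigma\cdot\nabla u_i+\sigma_i\cdot\nabla u-\sigma_i\cdot\nabla u_i\le\sigma\cdot\nabla u$. Also,
$$\mu\int\sigma\cdot\nabla u=\langle f-u,u\rangle,\qquad|\langle v-f,v\rangle-\langle u-f,u\rangle|\le CM^2/K.$$
So $\mathcal G_f(\mathcal V\sigma)\le CM\delta+Cr^{-d}M^2K^{-c}\le CM\delta$ for a polynomial $K$.

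The coefficients of $\mathcal V\sigma$ lie in a box of polynomial size. By (11), any $3\delta$-approximate minimizer of $\mathcal G_f$ on this box satisfies $\|u-v\|\le\eta/8$, provided $c_1$ is small.

**Step 4: The circuit.** In the Fourier coefficients of $(f,\phi)$, the function $\mathcal G_f$ consists of a quadratic form, two Lebesgue norms, and polynomially many maxima of polynomially many affine functions. All coefficients are polynomially bounded.

Replace the integrals in the two norms by Riemann sums on a polynomial grid. Round the exponents and the coefficients of the affine maps to rationals with polynomial denominators. This preserves convexity in $\phi$ and changes $\mathcal G_f$ by at most $\delta$ on the box.

The resulting function can be evaluated to any precision in polynomial time. Such a convex function can be minimized over a box to accuracy $\delta$ in polynomial time [25, Theorem 4.3.13]. Output a rounding of $E_m(2v-f)$, which is within $\eta$ of $T(E_mf)$.

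A polynomial-time algorithm has Boolean circuits of polynomial size [26, Theorem 6.6]. Hard-wiring the rounded coefficients, which do not depend on $f$, completes the proof. ∎

### A.5 Proof of Proposition 3

**Step 1: A staircase network.** On $[-\rho-2,\rho+2]^w$, let $\vartheta(x)$ be the distance from $x$ to the hyperplanes of the grid $\eta\mathbb Z^w$. Where $\vartheta\ge\eta^2$, ReLU ramps determine the grid cell of $x$ exactly. ReLU units also implement Boolean gates exactly. So there is a network $t(x)$ that, where $\vartheta\ge\eta^2$, returns the output of the circuit at the lower corner of that cell.

With $\Theta=\sqrt w(\rho+2)+1$, define
$$\varphi=\Theta\min\{1,(\vartheta/\eta^2-1)_+\},\qquad\nu_i=\operatorname{median}(-\varphi,t_i,\varphi).$$
Then $\nu$ is a ReLU network of size $S'\le(2Sw\rho/\eta)^C$. Each $\nu_i$ is bounded by $\Theta$ and is $(\Theta/\eta^2)$-Lipschitz on the box, since $t$ is locally constant where $\varphi>0$. Moreover, $|\nu-T|\le(1+\sqrt w)\eta$ where $\vartheta\ge2\eta^2$.

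**Step 2: Smoothing.** Let $k$ be the product of $w$ tent densities on $[-b,b]$, where $b=\varepsilon/(8\sqrt w)$. Then $T*k$ is 1-Lipschitz and within $\varepsilon/8$ of $T$.

Let $\eta\le b$ and $x\in\Omega:=[-\rho,\rho]^w$. The set $\{y:\vartheta(x+y)<2\eta^2\}$ has mass at most $Cw\eta$ under $k$, and at most $Cw\eta/b$ under $|\partial_lk|$. Hence $(\nu-T)*k$ and its Jacobian are bounded on $\Omega$ by $(2w\rho/\varepsilon)^C\eta$. Fix $\eta$ so that this is at most $\varepsilon_1:=\varepsilon/(20\sqrt w\rho)$.

**Step 3: Sampling.** Draw $y_1,\dots,y_K$ independently from $k$, and put $\psi_0(x)=K^{-1}\sum_a\nu(x+y_a)$.

The network $\nu$ is affine on the cells of an arrangement of at most $S'2^{S'}$ hyperplanes, one for each neuron and activation pattern. Set its derivatives to zero on these hyperplanes. As $x$ varies, the vector $(\partial_l\nu_i(x+y_a))_{a\le K}$ takes at most $(2KS'2^{S'}+1)^w$ values, since this bounds the number of faces of the translated arrangement. Symmetrization and Massart's finite class lemma [27, Chapter 26] give
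$$\mathbb E\sup_{x\in\Omega\cap\mathbb Q^w}\Big|\frac1K\sum_a\partial_l\nu_i(x+y_a)-\partial_l(\nu_i*k)(x)\Big|\le\frac{C\Theta}{\eta^2}\sqrt{\frac{w(S'+\log K)}K}.$$
Also $\mathbb E|\psi_0(0)-(\nu*k)(0)|\le\Theta\sqrt{w/K}$.

So for some $K\le(2Sw\rho/\varepsilon)^C$ there are shifts, depending only on $\nu$, such that $\psi_0-\nu*k$ is $\varepsilon_1$-Lipschitz on $\Omega$ and has norm at most $\varepsilon_1$ at $0$. On $\Omega$, the network $\psi_0$ is then $(1+2\varepsilon_1)$-Lipschitz and within $\varepsilon/2$ of $T$.

Compose $\psi_0$ with the coordinatewise projection onto $\Omega$, and divide by $1+2\varepsilon_1$. This gives $\psi$. ∎

### A.6 Proof of Theorem 2

Put $R=1/\varepsilon$, $\mu=\varepsilon^2/20$, $\varepsilon_0=\mu\varepsilon/20$ and $\Pi=D_mE_m$. We use three estimates, which follow from (1), the Sobolev embedding and firm nonexpansiveness, respectively:
$$\|\nabla J_\mu f\|_p^p\le\Lambda(1+\|f\|^2/\mu),\qquad\|(I-\Pi)u\|\le Cm^{-c}\|\nabla u\|_p,$$
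$$\|J_\mu f-J_\mu\Pi f\|^2\le\langle f,(I-\Pi)(J_\mu f-J_\mu\Pi f)\rangle.$$
They give an $m\le\varepsilon^{-C}$ such that $\|J_\mu f-\Pi J_\mu\Pi f\|\le\varepsilon_0$ whenever $\|f\|\le2R$.

By Propositions 2 and 3, there is a 1-Lipschitz network $\psi$ of size at most $\varepsilon^{-C}$ that is within $\varepsilon_0$ of $T$ on the ball of radius $2R$. It is determined by a circuit of size at most $\varepsilon^{-C}$, and there are at most $\exp(\varepsilon^{-C})$ such circuits. Let $\mathcal B_\varepsilon$ consist of the corresponding operators (2).

Put $G=\frac12D_m(\psi+I)E_m$. Then $\|Gf-J_\mu f\|\le2\varepsilon_0$ for $\|f\|\le2R$. As $f$ ranges over $H$, the points
$$(u,y)=\Big(J_\mu f,\frac{f-J_\mu f}\mu\Big),\qquad(x,Bx)=\Big(2f-\Pi f,\frac{f-Gf}\mu\Big)$$
range over all of $\operatorname{gph}(A)$ and $\operatorname{gph}(B)$, respectively.

If either point lies in $K_R$, then $\|f\|\le2R$, and so $\|Bx-y\|\le2\varepsilon_0/\mu=\varepsilon/10$. Moreover, $x-u=\mu(I-\Pi)Bx+\mu y$, which gives $\|x-u\|\le3\mu R\le\varepsilon/2$. Therefore $d_R(A,B)\le\varepsilon$. ∎

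### A.7 Proofs of Corollaries 1 and 2

For Corollary 1, choose $B_k\in\mathcal B_{1/k}$ with $d_k(A,B_k)\le1/k$. Each point of $\operatorname{gph}(A)$ eventually lies in $K_k$, which gives the inner limit condition. Any convergent sequence of points in the graphs of a subsequence of $(B_k)$ is bounded, so its distance to the closed set $\operatorname{gph}(A)$ tends to zero. This gives the outer limit condition.

For Corollary 2, let $d_{1/\varepsilon}(A,B)\le\varepsilon$ and $\|f\|\le1$. The point $(J_1f,f-J_1f)$ lies in $K_1$, so it is within $2\varepsilon$ of some $(x,Bx)$. Since $(I+B)^{-1}$ is nonexpansive,
$$\|(I+B)^{-1}f-J_1f\|\le\|f-x-Bx\|+\|x-J_1f\|\le5\varepsilon.$$
We can therefore select the first $B\in\mathcal B_\varepsilon$ whose resolvent has error at most $5\varepsilon$ on all samples. Let $\widehat J_n$ be this resolvent followed by the projection onto the unit ball.

A fixed member whose error exceeds $5\varepsilon$ on a set of $\pi$-measure greater than $\varepsilon$ passes the test with probability at most $e^{-n\varepsilon}$. If $n\ge2\varepsilon^{-C-1}$, a union bound shows that such a member is selected with probability at most $\varepsilon$. Errors never exceed $2$, so the expected error is at most $9\varepsilon$. For large $n$, take $\varepsilon=(2/n)^{1/(C+1)}$. ∎
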